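# The Price of Anarchy of Multi-Stage Machine Scheduling Games Is $m+1$

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-stage machine scheduling game, jobs of different sizes visit the same sequence of stages. Each stage has at most $m$ identical first-come-first-serve machines, whose speed depends on the stage. Chen and Huang showed that the makespan is less than three times the optimum when every job picks a least-loaded machine, and they left the case of subgame perfect equilibria open.

We show that, over instances with any number of stages and against an optimum that may reorder the jobs, the price of anarchy is exactly $m+1$. This holds for pure Nash equilibria, and for subgame perfect equilibria whether jobs choose whole routes in turn or choose a machine at each arrival. No choice of routes is worse than this. The loss is not only a matter of equilibrium selection. When jobs choose whole routes in their given order and $m$ may grow, there are instances in which every subgame perfect equilibrium is worse than the optimum by an arbitrarily large factor.

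## 1 Introduction

On one stage of identical machines, selfish jobs do little harm. They spread over the machines, and the makespan stays below twice the optimum. Production lines and computing pipelines have many stages, and it is natural to ask whether this guarantee survives.

Chen and Huang [1] proved that a constant bound survives if the jobs are greedy. They also observed that a job can finish earlier by not being greedy. Their bound therefore does not cover jobs that minimize their own completion times.

We show that for such jobs there is no constant bound. In equilibrium, a pipeline with $m$ machines per stage can run as slowly as if it had one machine per stage.

### 1.1 Related Work

The price of anarchy was introduced in [2], its sequential version in [3], and the price of stability in [4]. On one stage of identical machines, Graham's bound $2-1/m$ for greedy scheduling [5] also holds for subgame perfect equilibria [6]. Foresight is known to be costly on unrelated machines [3, 7] and in static routing games [8].

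The multi-stage game is a weighted temporal congestion game with the FIFO policy [9], played on a chain of parallel links. For packets of equal size on such chains, with transit times on the links, the price of anarchy is at most 2 for equilibria in which each packet reaches every node as early as it can [10]. Scarsini, Schröder and Tomala [11] noticed that other equilibria on chains can create extra queues. Cao, Chen, Chen and Wang [12] introduced a game in which packets decide at every node. We know of no earlier non-constant lower bound for the model of [1].

Our proofs use some known ideas. The gadget in which a small job overtakes a large one and then delays it is adapted from the appendix of [1]. Ismaili [13] used fixed routes of other players to punish a deviation, in networks with many sources and sinks. Enforcing early play through a choice among later equilibria is familiar from finitely repeated games [14], and history-dependent tie-breaking is used in [7].

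| Stages | Behavior | Worst makespan ratio |
|---|---|---|
| 1 | Greedy | $2-1/m$ [1, 5] |
| 1 | Subgame perfect equilibrium | $2-1/m$ [6] |
| Any | Greedy | in $[2-1/m,\ 3-1/m]$ [1] |
| Any | Pure Nash equilibrium | $m+1$ (Theorems 2, 3) |
| Any | Subgame perfect equilibrium | $m+1$ (Theorems 1–3) |
| Any | Best subgame perfect equilibrium, whole routes | unbounded as $m$ grows (Theorem 4) |

*Table 1: Previous results and ours for identical machines in each stage.*

### 1.2 Our Contributions

We determine the price of anarchy for every $m$, under three ways of timing the decisions. This answers the question of [1] on subgame perfect equilibria. For sequential choice of whole routes, we also show that no tie-breaking rule gives a bound independent of $m$.

The lower bounds rest on the following mechanism. A group of jobs that will later be held up behind a slightly larger job has time to spare. It can spend that time queuing on a single machine, which starves a bottleneck and delays every job behind it. The next group adds its own delay, and so on. Each job would still like to leave the queue and gain a few places, and most of our work goes into removing this incentive.

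Section 2 defines the games. Section 3 determines the price of anarchy, and Section 4 treats the price of stability.

## 2 Preliminaries

There are jobs $1,\dots,n$ with sizes $p_j>0$, and stages $1,\dots,k$. Stage $i$ has $m_i\le m$ machines of speed $s_i$, on which job $j$ takes time $p_j/s_i$. All jobs are released to stage 1 at time 0. A job is released to the next stage when it completes the current one.

A *route* specifies one machine in each stage. Each machine serves its jobs in order of release, with ties broken by index. It never preempts, and never idles while a job waits for it. As in Section 2 of [1], a job chooses only its machines, and its cost is its completion time at stage $k$.

The words *earlier job* and *later job* refer to indices. The words *ahead* and *behind* refer to the order of release at a stage. A job *passes* another if it goes from behind it to ahead of it.

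We consider three games, always with pure strategies.

- In the **simultaneous game**, all jobs choose routes at once, and we consider Nash equilibria.
- In the **sequential game**, jobs $1,\dots,n$ choose routes in turn, and we consider subgame perfect equilibria (SPE).
- In the **adaptive game**, a job chooses a machine whenever it is released, knowing all previous choices. Simultaneous choices are made in order of index. We again consider SPE.

Let $T_{\rm opt}$ be the least makespan of any non-preemptive schedule. The *price of anarchy* is the supremum of $T_{\rm equ}/T_{\rm opt}$ over instances and equilibria, where $T_{\rm equ}$ is the equilibrium makespan. The *price of stability* uses the best equilibrium of each instance.

With $W=\sum_j p_j$ and $\Sigma=\sum_i 1/s_i$, we have
$$T_{\rm opt}\ \ge\ \max\Big\{p_{\max}\Sigma,\ \frac{W}{\min_i m_is_i}\Big\}.\tag{1}$$
If all sizes are at most $a$ and $m_is_i\ge g$ for all $i$, then
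$$T_{\rm opt}\ \le\ na/g+a\Sigma.\tag{2}$$
For (2), start one job every $a/g$ time units, reserve time $a/s_i$ for it at stage $i$, and use the machines cyclically.

## 3 Price of Anarchy of Multi-Stage Machine Scheduling

### 3.1 Release Times and Completion Times

The first lemma is an analogue, for arbitrary routes, of Theorem 1 of [1]. For a set $J$ of jobs of total size $p(J)$, let $F_i(t)$ be the total size of its jobs that complete stage $i$ by time $t$. Put $F_0(t)=p(J)$ for $t\ge0$ and $F_0(t)=0$ otherwise.

**Lemma 1.** *Let $0<\sigma\le s_i$, and suppose that all jobs outside $J$ complete stage $i$ by time $T$. If $F_{i-1}(t)\ge\min\{p(J),\sigma(t-T)\}$ for all $t$, then $F_i(t)\ge\min\{p(J),\sigma(t-T-p_{\max}/s_i)\}$ for all $t$.*

*Proof.* It suffices to show, for $t>T$, that the jobs of $J$ started by time $t$ have total size at least $\min\{p(J),\sigma(t-T)\}$. This is clear if the stage holds no job of $J$ at time $t$.

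Otherwise, let $t_0\ge T$ be minimal such that the stage holds a job of $J$ throughout $[t_0,t]$. Then $F_i(t_0)\ge\min\{p(J),\sigma(t_0-T)\}$, because either $t_0=T$ or the stage holds no such job just before $t_0$. During $[t_0,t]$, at least $\sigma(t-t_0)$ further work is done on $J$. ∎

A *road of length $h$* consists of $hR^2$ consecutive stages, each with one machine of speed $R^2$. All lengths will be rational. The integer $R$ is chosen last. It is large and makes the numbers of stages integral.

**Lemma 2.** *Number the jobs in the order in which they enter a road of length $h$. Let $r_j$ and $c_j$ be the times at which job $j$ enters and leaves it.*

*(a) $c_j\ge r_i+hp_i+R^{-2}\sum_{i<q\le j}p_q$ for all $i\le j$.*

*(b) $c_j\le\max_{i\le j}(r_i+hp_i)+W/R^2$.*

*(c) Equality holds in (a) if $r_i-r_{i-1}\ge W/R^2$ (or $i=1$) and $r_i+hp_i\ge r_q+hp_q+W/R^2$ for every other $q\le j$.*

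*Proof.* We use the longest-path formula for a flow shop [15]. A path from job $i'$ at the first stage to job $j$ at the last visits each of the jobs $i',\dots,j$. Its remaining $hR^2-1$ steps are best spent on a single job. Hence
$$c_j=\max_{i'\le q\le j}\big\{r_{i'}+hp_q+R^{-2}(p_{i'}+\dots+p_j-p_q)\big\}.$$
This gives (a) and (b). Under the conditions of (c), the maximum is attained at $i'=q=i$. ∎

Thus a job of size $p'$ gains time $h(p-p')$ on a job of size $p$, unless it *catches* a job ahead of it. In that case it leaves within $W/R^2$ of that job.

For a rational $\delta\le1/100$, we use four types of jobs.

| Type | Leader | Worker | Sleeper | Runner |
|---|---|---|---|---|
| Size | $a=1+6\delta$ | in $[1+5\delta,\ 1+5.1\delta]$ | $1+4\delta$ | $1$ |

A *spacer* is a stage with one machine of speed $S$, and a *fork* is a stage with two machines of speed $R$. A *short cell* consists of a spacer, a road of length $0.3/(S\delta)$, and a fork. A *long cell* is the same with a road of length $0.6/(S\delta)$.

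The large integer $S$ is chosen after all parameters except $R$. We call time $1/S$ a *unit*. Every job crosses a cell in time $O(1/S)$.

**Lemma 3.** *Suppose that all jobs have one of the four types.*

*(a) In a short cell only runners pass. A runner can pass only the job immediately ahead of it, and only if that job is not a runner and uses the other fork machine. In a long cell no leader or worker passes.*

*(b) Suppose that the spacer serves two jobs consecutively without idle time, and that they use different fork machines. In a short cell, the second passes the first if it is a runner and the first is not. In a long cell, it does so if it is a runner or sleeper and the first is a leader.*

*(c) Suppose that another spacer directly follows the cell. A job that was passed in the cell waits there for at least $1/S-O(1/R)$. If the first spacer serves a leader and some following non-leaders without idle time, then the second is not idle between the first and the last of these jobs.*

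*Proof.* Jobs leave the spacer at least one unit apart. In a short cell, a non-runner gains at most $0.6$ units on any job, and a runner gains at most $1.8$. So consecutive jobs reach the fork at least $0.1$ units apart, except possibly a non-runner followed by a runner. In a long cell, a leader or worker gains at most $0.6$ units. The fork takes time $O(1/R)$, so (a) follows.

In (b), the second job can gain at least $1.2$ units, so it catches the first. Both start at the fork without waiting. The processing time of the second is shorter by at least $2\delta/R>W/R^2$.

In (c), the passing job reaches the second spacer at most $O(1/R)$ before the passed job, and occupies it for at least one unit. For the last claim, let $V$ be the total size of the jobs between the leader and a job $j$ at the first spacer. Up to $O(1/R)$, job $j$ reaches the second spacer at most $V+p_j$ units after the leader. The leader and the jobs in between keep that spacer busy for $V+a>V+p_j$ units. ∎

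If there is also a job larger than $a$, it reaches a fork at least one unit after all jobs ahead of it. The lemma then holds for those jobs, and no other job passes them in that cell.

**Lemma 4.** *Fix the routes of jobs $1,\dots,j-1$. Suppose that no job is smaller than $j$, and that earlier jobs of the same size stay ahead of $j$ whatever jobs $j,\dots,n$ do. Let the* greedy route *of $j$ always take a machine on which $j$ can start first when the later jobs are absent.*

*On this route, $j$ is never passed and its times do not depend on later jobs. No choice of routes for $j,\dots,n$ gives $j$ a smaller cost.*

*Proof.* With the later jobs absent, let $\gamma_i$ be the greedy completion time at stage $i$, and let $E_i$ be the set of jobs that complete stage $i$ ahead of $j$. We claim that under all choices of $j,\dots,n$:

- the jobs of $E_i$ have the same completion times at stage $i$;
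- every other job completes stage $i$ no earlier than $\gamma_i$, and strictly later if its index is below $j$.

If this holds for $i$, the jobs of $E_i$ are released first at stage $i+1$, so their times there are fixed. Every other job starts no earlier than the greedy start of $j$. Its size is at least $p_j$, and strictly larger if its index is below $j$. This proves the claim for $i+1$, and the lemma follows. ∎

### 3.2 Wasting the Parallel Machines

Fix $m\ge2$. Choose large integers $P\ge100m$, $N$, $K$ and $w$, in this order, and put
$$\delta=\frac1P,\qquad g=\frac{m}{1+7\delta},\qquad M=4m^2P,\qquad b=(N+M+2)w.$$

The jobs form $K$ consecutive *blocks* of $b$ jobs, followed by one *giant* of size $P$. The first job of each block is a leader, and its jobs $4,\dots,b-1$ are workers of size $p=1+5\delta$. The types of its other three jobs are specified later.

A *guard* is a stage with one machine of speed $g$. A *wide stage* has $m$ machines of speed 1. A *round* is a wide stage followed by a guard. The *core* consists of a guard followed by $KN$ rounds. We label the rounds $(l,i)$ in lexicographic order, with $1\le l\le K$ and $0\le i<N$.

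We now fix routes for the first $Kb$ jobs, called the *plan*. The *position* of a job is its rank in the order of release. In round $(l,i)$, let $x=(l-1)b+3+iw$. The job in position $q$ takes machine $q \bmod m$, with one exception: the positions $x+1,\dots,x+mw$, called the *window*, all take the machine of position $x+1$.

Call the first three and the last $w+1$ jobs of each block *steady*.

**Lemma 5.** *The following hold in the core.*

*(a) If $j$ is steady and jobs $1,\dots,j$ follow the plan, then they have their planned times and all later jobs stay behind them, whatever the later jobs do. If $j+1$ is also steady, it cannot leave the core earlier than planned.*

*(b) In the plan, every guard serves the first three jobs of a block without idle time.*

*(c) In the plan, job $Kb$ leaves the core after time $KNw$.*

*(d) Suppose that all jobs up to the first job of a block follow the plan, and that no later job passes the last job of the block. Then the last job leaves the core at most $2b$ after the first.*

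*(e) If a single job leaves the plan, the times of all other jobs change by at most a constant independent of $w$.*

*Proof.* (a) Releases at a wide stage are at least $1/g>6\delta$ apart. So a job of size at most $a$ that does not wait there is not passed.

Releases $m$ positions apart differ by at least $m/g=a+\delta$. In the plan, therefore, jobs wait only on the window's machine, and only after position $x+1$. The first job after the window waits at most $amw$. Each subsequent job on that machine waits at least $\delta$ less than the previous one, or not at all. Hence no job beyond position $x+Mw-m$ waits.

A job in position $q>x+Mw$ is immediately preceded by $m$ jobs that do not wait, one on each machine. So it passes nobody and keeps its position. The positions up to $x+1$ are also kept. Thus steady jobs keep their positions and never wait at a wide stage.

The first claim now follows by induction over the stages. For the second, note that in the plan $j+1$ waits only at guards, and only for $j$.

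(b) This holds at the first guard. Suppose that the leader leaves a guard at time $t$. Let $V$ be the total size of the jobs between it and a job $j$ among the first three. Then $j$ reaches the next guard by time $t+a+(V+p_j)/g$. That guard does not finish the jobs ahead of $j$ before $t+a+(a+V)/g$.

(c) Suppose that position $x+1$ enters round $(l,i)$ at time $t$. Jobs behind the window enter no earlier than $t+mw/g\ge t+w$. The window's machine completes at most $w$ window jobs by that time. So position $x+w+1$ leaves the round after $t+w$. The value of $x$ grows by at least $w$ from each round to the next, so these delays add up.

(d) Let $T$ be the time at which the first job leaves the core, and let $J$ be the set of jobs after it. Apply Lemma 1 with $\sigma=1$ to all core stages. By time $T+P(2KN+1)+ab\le T+2b$, jobs of $J$ of total size at least $\min\{p(J),ab\}$ have left. They include the last job of the block.

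(e) Suppose that, at some stage after the first, the release times of the other jobs differ by at most $\Delta$ between the two schedules. In either schedule, an interval of length $t$ contains at most $m(t+1)$ releases.

Take a job $q$ other than the deviator. In one schedule, its completion time is $t_0+p(B)/s$. Here $s\ge1$ is the speed, $t_0$ starts a busy period of its machine, and $B$ is the set served in that period up to and including $q$.

In the other schedule, the jobs of $B$ other than the deviator use the same machine. They are released no earlier than $t_0-\Delta$, and at most $2\Delta$ after $q$. So all but $m(2\Delta+1)$ of them are served before $q$. By symmetry, the two completion times of $q$ differ by at most $\Delta+P(m(2\Delta+1)+1)$. The number of core stages does not depend on $w$, so induction gives the claim. ∎

We will append a *tail* to the core that turns the plan into an equilibrium. Each tail ends with a *last road* of length $H=Kb/(gP)$, where $K$ is large enough that $H\ge3Pb$. Every stage will satisfy $m_is_i\ge g$, and the stages before the last road will satisfy $\sum1/s_i\le4Pb$.

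**Lemma 6.** *With such a tail, if the first $Kb$ jobs follow the plan in the core, the ratio of the makespan to $T_{\rm opt}$ exceeds $m+1-\varepsilon$ for any given $\varepsilon>0$ and suitable parameters.*

*Proof.* Let $L=Kb/g$. The giant leaves the core after time $KNw$ and needs time $L$ on the last road.

A scheduler can instead take the giant to the last road first, in time at most $4P^2b$, and then bring the other jobs there as in (2). By Lemma 2(b),
$$T_{\rm opt}\le4P^2b+aL+4aPb+aH+1\le(1+8\delta)L$$
for large $K$. The ratio is therefore at least
$$\frac{1}{1+8\delta}\Big(\frac{gN}{N+M+2}+1\Big),$$
which exceeds $m+1-\varepsilon$ when $P$ and then $N$ are large. ∎

### 3.3 Lower Bounds

For $m=1$ there are no choices, and the three games coincide. Take $b$ jobs of size 1 followed by a job of size $P$. Use one machine of speed 1 followed by a road of length $b/P$. The makespan is at least $2b$, while $T_{\rm opt}\le P+b+b/P+1$. This gives the lower bound 2, so we assume $m\ge2$ below.

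**Theorem 1.** *The price of anarchy of the adaptive game is at least $m+1$.*

*Proof.* Each block consists of a leader $X$, a worker $e$, a leader $A$, and then workers. All workers have size $p$. The tail consists of $3bm$ guards, a *decision stage* with two machines of speed $2g/3$, one more guard, and the last road. In the plan, jobs alternate between the two machines of the decision stage in order of release.

**The planned schedule.** Nobody in the blocks waits at the decision stage, since $2/g>1.5a/g$. A job that does not wait there is not passed.

A job $j$ leaves a guard at least $p_j/g$ after the job ahead of it. By induction on the position, it spends at most $a/g$ at each of the $3bm$ guards, and at most $2.5a/g$ in the next two stages together. So leaders never wait in these stages. By Lemma 5(d), each block enters the last road within an interval of length $2b$.

Since $\delta H\ge3b$, Lemma 2(c) applies. Leaders do not wait on the road, $e$ completes $p/R^2$ after $X$, and the $q$th worker behind $A$ completes $qp/R^2$ after $A$.

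**A punishment that costs $e$ nothing.** Measure time in multiples of $1/g$ from the release of $X$ at the decision stage. By Lemma 5(b) and the above, $e$ and $A$ are released there at times $p$ and $p+a$. In the plan, $e$ enters the last road at $2.5a+p$.

Say that $e$ *punishes* if it takes the machine of $X$ instead. It then completes the decision stage at $1.5(a+p)$. Nobody passes it, because any job behind it completes no earlier than $3.5p$. It enters the last road at $1.5a+2.5p$, which is later than planned by more than $0.4$. It still completes $p/R^2$ after $X$.

In both cases, if $A$ takes the machine that $e$ did not take, it completes the decision stage at $p+2.5a$ without waiting. It then enters the last road exactly $a$ after $e$. This is the earliest possible time for a leader behind $e$.

**The strategies.** The following rules apply to a block as long as no job of an earlier block has left the plan.

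1. $X$ follows the plan.
2. $e$ follows the plan, except that it punishes if some job of the block has left the plan.
3. $A$ follows the plan in the core, and at the decision stage takes the machine that $e$ did not take.
4. The other workers follow the plan as long as no job of the block has left it.

Each of rules 1–3 applies as long as neither it nor a lower-numbered rule has been broken. Wherever no rule applies, choose an optimal move by backward induction. It remains to check that no job gains by breaking a rule once.

Whenever a rule applies, all earlier blocks continue to follow the plan. By Lemma 5(a) and the above, $X$ then has the least cost it can obtain. Job $e$ cannot pass $X$, and both of its choices at the decision stage attain the lower bound of Lemma 2(a). Job $A$ cannot pass $e$, and breaking rule 3 never prevents a punishment. So rules 1–3 are optimal.

Suppose that a worker breaks rule 4 in the core. It does so at a planned release time, hence at most $2b$ after $X$ leaves the core. Job $e$ reaches the decision stage at least $3b$ after $X$ leaves the core, so it punishes. The worker stays behind $A$, and loses at least $0.4/g-W/R^2>0$.

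Suppose finally that a worker breaks rule 4 at the decision stage. The jobs ahead of it do not wait, so it passes none of them. By Lemma 2(a), it does not gain.

Thus the plan is played in an SPE, and Lemma 6 applies. ∎

In the other two games, $e$ cannot observe the workers before it chooses. We therefore let a runner carry information from the back of each block to its front.

**Theorem 2.** *The prices of anarchy of the simultaneous game and of the sequential game are at least $m+1$.*

*Proof.* Each block consists of two leaders $X$ and $A$, a sleeper $y$, the workers, and a runner $z$. The tail has six parts:

1. a road of length $3Pb$;
2. the *lock*, which consists of $b-3$ short cells;
3. a long cell;
4. a short cell and a road of length $1/(S\delta)$;
5. a long cell and a road of length $P$;
6. a short cell and the last road.

We extend the plan to the forks as follows.

- Leaders always take machine 1.
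- For $3\le q\le b-1$, the job planned to leave the core in position $q$ of its block takes machine 1 in lock cell $b-q$.
- Runners take machine 1 in part 3.
- In all other cases, the jobs of the blocks take machine 2.

The giant takes a best response to these routes. It stays behind all other jobs and does not affect them.

**The planned schedule.** By Lemma 5(b), $A$ leaves the core $a/g$ after $X$. By Lemma 5(d), the rest of the block catches $A$ in part 1. Different blocks do not meet again before the last road.

By Lemma 3, $z$ passes one job in each lock cell, the last being $y$. In part 3, $z$ stays behind $A$. The sleeper is more than two units behind $A$ and gains only $1.2$, so nobody passes.

In part 4, $z$ passes $A$ and then gains six units on it. The sleeper can gain $2.6$ units in this part, so it catches $A$. In part 5, $y$ passes $A$, and both $z$ and $y$ catch $X$ on the road. In part 6, $z$ passes $X$.

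Each of these passes of a leader is followed directly by a road. The passing job leads by an amount of order $1/R$, so Lemma 2(c) applies. Hence $X$ and $A$ never wait in the tail. The block finishes in the order $z,X,y,A$, workers. The sleeper completes $p_y/R^2$ after $X$, and the $q$th worker behind $A$ completes $qp/R^2$ after $A$.

**Leaders, sleepers and runners.** We show that none of these jobs can do better than planned if all earlier jobs follow the plan, whatever the later jobs do.

For $X$ and $A$, this follows from Lemma 5(a), since they never wait in the tail.

If all jobs up to $A$ follow the plan, every later job ends part 1 at least $a/g$ behind $X$. It needs only time $O(1/S)$ from there to the road of part 5. So nobody reaches $X$ before that road, and nobody passes a job of an earlier block. The sleeper cannot pass $X$ in the short cell of part 6. By Lemma 2(a), its planned cost is optimal.

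Lemma 4 applies to $z$, for arbitrary routes of the workers of its block. On its greedy route, $z$ leaves the core with at most $b-3$ jobs between $A$ and itself, namely $y$ and some workers. By Lemma 5(d), they and $z$ all catch $A$ in part 1. By Lemma 3, $z$ then passes one job per cell, so it passes $A$ no later than part 3. Lemma 3(c) gives:

> (∗) Whatever routes the workers of the block take, the greedy route is optimal for $z$, and it delays $A$ by at least $1/S-O(1/R)$.

If the workers follow the plan, the greedy runner catches $X$ in part 5. The spacer of part 6 serves it directly after $X$, exactly as in the plan. So its planned route has the same cost as its greedy route, and is also optimal.

**Workers in the sequential game.** Use backward induction with the following tie-breaking. A job prefers its planned route if all earlier jobs have followed the plan. Otherwise, a runner prefers its greedy route.

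Suppose that a worker is the first job to leave the plan. By (∗), $A$ is delayed by at least $1/S-O(1/R)>W/R^2$. The worker finishes behind $A$, so it loses. By backward induction along the plan, every job chooses its planned route.

**Workers in the simultaneous game.** Suppose that a worker $j$ alone changes its route. The jobs $X,A,y$ leave the core as planned, ahead of $j$.

If $j$ is among the last $w$ jobs of its block, all jobs planned ahead of it stay ahead, by Lemmas 5(a) and 3(a). By Lemma 2(a), it does not gain.

Otherwise, every worker planned to leave the core ahead of $j$ is planned to leave at least $w/g$ before $z$. By Lemma 5(e), for large $w$ these workers still leave ahead of $z$ and of all later jobs. If they all leave ahead of $j$, then again $j$ does not gain.

So let $j'$ be one of them that leaves behind $j$, with the smallest planned position $q$ in the block. Between $A$ and $j'$ there are now at least $q-2$ jobs: the sleeper, the $q-4$ workers planned ahead of $j'$, and $j$. A runner can pass $j'$ only in lock cell $b-q$. After that cell only $q-3$ lock cells remain, so no runner passes $y$ in the lock.

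Thus $y$ enters part 3 immediately behind $A$, and uses the other fork machine. By Lemma 3, it passes $A$ and delays it by at least $1/S-O(1/R)$. Since $j$ finishes behind $A$, it loses.

The plan is therefore both a Nash equilibrium and the outcome of an SPE, and Lemma 6 applies. ∎

### 3.4 Upper Bound

**Theorem 3.** *Every choice of routes has makespan at most $(m+1)T_{\rm opt}$. Hence the price of anarchy of each of the three games is exactly $m+1$.*

*Proof.* Apply Lemma 1 at every stage, with $J$ the set of all jobs and $\sigma=\min_is_i$. The makespan is at most $p_{\max}\Sigma+W/\min_is_i$. By (1), the first term is at most $T_{\rm opt}$ and the second is at most $mT_{\rm opt}$. ∎

**Remark.** Our lower bounds use the scheduler's freedom to reorder jobs only for the additive 1. For $m\ge2$, delete the giant and set $H=3Pb$. The equilibrium proofs are unchanged. The proof of Theorem 5 in [1] bounds the greedy makespan by $2p_{\max}\Sigma+W/\min_im_is_i$, which here is at most $(1+8\delta)Kb/g$ for large $K$. So an equilibrium can be slower than greedy play itself by a factor arbitrarily close to $m$.

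## 4 Price of Stability of Sequential Multi-Stage Scheduling

The subgame perfect equilibria above rely on the tie-breaking of an indifferent job. We now show that, in the sequential game, a large loss can be unavoidable. In the next construction, each group of workers strictly gains by delaying the runner behind it.

**Theorem 4.** *For every integer $g\ge2$, there is an instance in which every SPE of the sequential game has makespan at least $(g/4)T_{\rm opt}$. The number of machines in this instance depends on $g$.*

*Proof.* Put $\delta=1/(100g)$, $p=1+5\delta$ and $K=7g/\delta$. Let $d_K=\delta/100$ and $d_{l-1}=d_l^2/8$. Choose $N$ so that
$$\frac{N}{N+2g^2}(1+3d_l)(1-d_l)\ge1+d_l\qquad(1\le l\le K).\tag{3}$$
For a large integer $w$, put $b=(N+2g^2)w$ and $\theta=pb$. In this proof, $O(1)$ denotes a bound independent of $w$, $S$ and $R$.

For $l\le K$, block $l$ consists of a leader $A_l$, a runner $z_l$, and $b$ workers of size $(1+3d_l)p$. A leader $A_{K+1}$ and a runner $z_{K+1}$ come last.

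The core consists of a guard of speed $g$ and then $K$ *zones* of $N$ rounds each. A wide stage in zone $l$ now has $n$ machines of speed $1/(1-d_l)$. The tail has four parts:

1. a road of length $3\theta/\delta$, then $n$ short cells and a spacer;
2. a road of length $\theta/(6\delta)$, then one short cell and a spacer;
3. a road of length $3\theta/\delta$, then $b$ short cells and a spacer;
4. a road of length 1.

By (2), $T_{\rm opt}\le3K\theta/g$.

Call a route *direct* if at every wide stage it uses a machine that no earlier job has chosen. As before, a job that does not wait at a wide stage is not passed there. By induction, a job on a direct route never waits at a wide stage and is never passed in the core.

Fix an SPE, and let $T_l$ be the time at which $A_l$ leaves the core in its outcome. We prove the following by induction on $l$.

> $(H_l)$ Given the equilibrium routes of the jobs up to $A_l$, all later jobs stay behind these jobs throughout the core, whatever they do. Job $A_l$ is the last of these jobs to leave the core. If $l>1$, then $T_l>T_{l-1}+\theta-1$.

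This gives $T_{K+1}>K(\theta-1)$, which implies the theorem. Statement $(H_1)$ holds because $A_1$ never waits. Assume $(H_1),\dots,(H_l)$ with $l\le K$, and fix the equilibrium routes of the jobs up to $z_l$.

**The workers' interests.** From the end of the first road on, all jobs before $A_l$ are at least $\theta-2$ ahead of it. Let $C$ be the completion time of $A_l$ if it never waits in the tail. If it is passed $v$ times, it completes no earlier than $C+v/S-O(1/R)$, by Lemma 3(c). If $v\le1$, it completes no later than $C+v/S$, since a single runner delays it only at the spacer directly after the pass.

By Lemma 1, the first $b+3$ jobs to leave the core after $A_l$ do so by time $T_l+2\theta$. On the first road, each non-leader among them catches the nearest leader ahead of it. Call a worker of block $l$ *safe* if it is among these jobs and is ahead of all later leaders. A safe worker completes within $W/R^2$ of $A_l$. Every worker of the block completes after $A_l$.

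A *script* is a list of routes for the $b$ workers. Given a script, let $\pi_i$ be the play in which the first $i$ workers follow it and all subsequent jobs follow the SPE. Let $v_i$ be the number of times $A_l$ is passed in $\pi_i$. Then $\pi_0$ is the equilibrium outcome. By subgame perfection, worker $i$ does at least as well in $\pi_{i-1}$ as in $\pi_i$. Therefore:

> (∗∗) If $v_i\le1$ and worker $i$ is safe in $\pi_i$, then $v_{i-1}\le v_i$.

**Step 1: in $\pi_0$, runner $z_l$ passes $A_l$ in part 1 or 2.** By taking a direct route and passing $A_l$ in the first cell, $z_l$ can complete by time $C-\theta/2$. If it is behind $A_l$ on the road of part 3, it completes after $C-1$. This proves the claim.

In particular, the two jobs use different machines at some fork of part 1 or 2. So $z_l$ also passes $A_l$ in these parts in every play in which it leaves the core immediately behind $A_l$.

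**Step 2: on a direct route, the first worker does not pass $z_l$.** Suppose that it does. Take the script in which all workers use direct routes, and the first worker copies the fork machines of $z_l$.

In $\pi_b$, as long as $z_l$ is ahead of the last worker, it can wait at a wide stage only for jobs up to $A_l$. These complete the stage before any worker of block $l$. So a worker that passes $z_l$ completes while $z_l$ is in service, and at most $g+1$ workers do so per round.

Since $b>(g+1)KN$, runner $z_l$ leaves the core ahead of the last worker, and hence ahead of all later runners. In the tail it cannot pass the first worker, and no runner can pass it. Thus $v_b=0$.

Worker $i$ is safe in $\pi_i$, because its route is direct. By (∗∗), $v_0=0$, which contradicts Step 1.

We note a consequence. Until some job has passed $z_l$, no later non-runner can complete a core stage earlier than the first worker would on a direct route. So, at the first stage at which $z_l$ is passed, only runners pass it.

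**Step 3: how $z_{l+1}$ can be stopped.** Take any routes for the workers and for $A_{l+1}$. Suppose that $z_{l+1}$ does not pass $A_l$ when it and all later jobs follow the SPE. We claim that these routes satisfy $(H_{l+1})$, with $T_{l+1}$ the time at which $A_{l+1}$ leaves the core. In particular, all workers are safe.

Let $z_{l+1}$ deviate to a direct route that avoids, at each fork, the machine of the job immediately ahead of it. It is never passed, so this route does not depend on later jobs. If it passed $A_l$, it would gain $6\delta$ in part 4 and complete before $C$, which is better than its equilibrium cost. So it does not pass $A_l$. We rule out four cases for this deviation in turn.

- *It passes $z_l$ in the core.* By Step 2, it then leaves the core immediately behind $A_l$, and passes $A_l$ in the first cell. So nobody passes $z_l$, and $z_l$ passes $A_l$ before part 3.
- *It leaves the core ahead of $A_{l+1}$.* It then passes all workers ahead of it in part 1, and passes $A_l$ by part 3. So it leaves behind $A_{l+1}$, and passes $A_{l+1}$ in part 1.
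- *Some worker leaves the core behind $A_{l+1}$.* On the road of part 3, $z_{l+1}$ catches up with fewer than $b$ workers between $A_l$ and itself. The $b$ cells then take it past $A_l$.
- *$T_{l+1}-T_l\le\theta-1$.* The runner can gain $\theta$ on the road of part 2, so it catches up there. It passes one worker in part 2, and the other $b-1$ workers and $A_l$ in part 3.

Hence $z_{l+1}$ passes nobody in the core, $A_{l+1}$ leaves it behind all earlier jobs, and $T_{l+1}>T_l+\theta-1$.

By induction over the core stages, under any routes of the jobs from $z_{l+1}$ on, none of them completes a stage earlier than $z_{l+1}$ does on its direct route. So they all stay behind the earlier jobs. This proves the claim.

**Step 4: the earlier blocks cause little delay from zone $l$ on.** Let $W_l$ be the total size of the jobs up to $A_l$, and let $\tau$ be the time at which the last of them enters zone $l$. We have $W_l\le(l-1)\theta+4d_{l-1}\theta+O(1)$ and $T_l\ge(l-1)(\theta-1)$. So
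$$W_l-T_l\le d_l^2\theta/2+O(1).$$

By $(H_l)$, we may study these jobs alone. Let $F(t)$ be the total size of those that have entered zone $l$ by time $t$. Lemma 1 with $\sigma=1$ gives $F(t)\ge\min\{W_l,t-c\}$, where $0\le c=O(1)$. Since $F(t)=W_l$ for $t\ge\tau$, it follows that
$$F(t)\ge\min\Big\{W_l,\ \frac{t-d_l\tau-c}{1-d_l}\Big\}\qquad\text{for all }t.$$

All remaining core stages have speed at least $1/(1-d_l)$. Lemma 1 now gives $T_l\le d_l\tau+(1-d_l)W_l+O(1)$. Rearranging and using the bound on $W_l-T_l$, we obtain
$$T_l\le\tau+d_l\theta/2+O(1).\tag{4}$$

**Step 5: the workers stop $z_{l+1}$.** Consider the following script, with arbitrary choices at the forks. At each wide stage, every worker takes a machine of its own, unused by the jobs up to $z_l$. The exception is round $i$ of zone $l$, for $0\le i<N$. There, the workers ranked $iw+1,\dots,iw+gw$ in order of release all take the machine of the first of them.

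The first and last workers have direct routes. The last worker is released at least $(2g-1)w>agw$ after every such window, so it stays behind all other workers.

As in Lemma 5(c), each round of zone $l$ contributes a delay of $w(1+3d_l)p(1-d_l)$. By (3) and (4), for large $w$ the last worker leaves the core after
$$\tau+(1+d_l)\theta\ \ge\ T_l+\theta+1.$$

We next show that in $\pi_b$ no later job leaves the core ahead of $A_{l+1}$. Job $A_{l+1}$ stays behind the last worker, so a direct route minimizes the time at which it leaves the core. Its cost is this time plus a constant plus $O(1/S)$. There are finitely many possible leaving times, and they do not depend on $S$. So for large $S$ it attains the minimum in $\pi_b$.

Suppose that a later job leaves ahead of it. Consider the last round that $A_{l+1}$ enters ahead of all later jobs. It is passed in that round, so it waits at the wide stage. In this and every subsequent round, it reaches the guard later than on a direct route, and the guard serves another job between the last worker and it. It therefore leaves the core strictly later, a contradiction.

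Thus every runner after $z_l$ ends part 1 at least $\theta+1-O(1/S)$ behind $A_l$. It does not reach the workers in part 2, and it can pass at most the $b$ workers in part 3. Hence $v_b\le1$.

In every $\pi_i$, runner $z_l$ passes $A_l$. For $i=0$ this is Step 1. For $i\ge1$, the first worker has a direct route, so by Step 2 nobody passes $z_l$, and Step 1 applies again.

So $v_i\le1$ implies that $z_{l+1}$ does not pass $A_l$ in $\pi_i$. By Step 3, all workers are then safe, and (∗∗) gives $v_{i-1}\le1$. By downward induction, $v_0\le1$. Step 3, applied to $\pi_0$, gives $(H_{l+1})$. ∎

## 5 Conclusion and Future Work

With at most $m$ identical machines per stage and any number of stages, the price of anarchy is exactly $m+1$ for pure Nash equilibria and for both kinds of subgame perfect equilibria. In the sequential game, even the best equilibrium has no bound independent of $m$. A constant guarantee therefore needs some restriction. One shared queue per stage suffices, because it enforces the greedy behavior analyzed in [1].

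Our instances have very many stages, and the dependence of the price of anarchy on the number of stages remains open. Theorem 4 uses very many machines, and we do not know whether the price of stability is linear in $m$, or whether it is unbounded in the adaptive game. It would also be useful to know whether sorting the jobs once, at the entrance, is enough to make every equilibrium efficient.
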